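\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gr}{Gr}

\title{Computability of Optimizers with Least Prior Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Boche and Kutyniok showed that no Turing machine computes the optimizers of several standard problems, and concluded that prior information about the instance is indispensable. We ask how much is needed: into how many classes must the instances be divided so that an optimizer is computable on each class? We answer this exactly, in all dimensions, for four of their problems. Let $N(n,m)=\sum_{i=1}^{\min(m,n)}(n-i)$. Log-optimal portfolios with $n$ stocks and $m$ outcomes require $N(n,m)+1$ classes. Capacity-achieving distributions with $n\ge3$ inputs and $m\ge2$ outputs require $N(n-1,m-1)+2$. Bounded linear programs with $n$ variables and $m$ inequalities require $n(m-n)+1$, and shortest independent vectors in dimension $n$ require $n(n+1)/2$. The first two numbers are also the exact amounts of information needed to stop Cover's algorithm and the Blahut--Arimoto algorithm. For these two problems, with $m>n$, at least $(\frac14-o(1))n^{3/2}$ classes remain necessary when a sufficiently small positive error is allowed.
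\end{abstract}

\section{Introduction}

A digital computer sees real data only through approximations. This often suffices to compute an optimal value, but not to compute a point at which the value is attained. Lee, Boche and Kutyniok \cite{LBK} established this for a wide range of problems, including portfolio selection, channel capacity, lattice problems and linear programming. One lesson they draw is that an algorithm for optimizers has to rely on prior information.

Their obstruction consists of two families of instances that approach each other while their optimizers stay apart. A single bit, naming the family, removes this particular obstruction. In this paper we ask how much information removes all obstructions, and we determine that amount exactly.

\subsection{Optimization Problems}

An optimization problem has a parameter space $Y$ and, for each $y\in Y$, a nonempty set $\Opt(y)$ of optimizers. The task is to compute a function $G$ with $G(y)\in\Opt(y)$.

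Our central example is the \emph{slice problem}. Let $\Delta_n=\{x\in\R^n: x\ge0,\ \sum_i x_i=1\}$. Given a matrix $A\in\R^{m\times n}$ for which
\[
P(A):=\{x\in\Delta_n: Ax=0\}
\]
is nonempty, one has to find a point of $P(A)$, that is, a minimizer of $\|Ax\|$ over $\Delta_n$. The optimal portfolios of a market and the optimal inputs of a channel both form sets of this type.

\subsection{Prior Information}

We model prior information as discrete advice. Along with approximations of $y$, the machine receives one of $k$ labels, and it may trust that label. Equivalently, $Y$ is divided into $k$ classes, each with its own machine. Since no restriction is placed on the classes, a lower bound on $k$ applies to every kind of discrete side information, such as ranks, supports or active constraints. In this language, non-computability is the statement $k\ge2$.

\subsection{Previous Work}

The bound $k\ge2$ for our four problems is contained in \cite{LBK}. For channels it is due to Boche, Schaefer and Poor \cite{BSP}. Computational barriers for linear programs with inexact input are studied by Bastounis, Hansen and Vla\v{c}i\'c \cite{BHV}, and barriers for iterative methods by Boche, Pohl and Poor \cite{BPP}.

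Discrete advice goes back to Weihrauch and was developed by Ziegler \cite{Z}, who determined it for problems of linear algebra. A kernel vector of a singular $n\times n$ matrix needs $n$ labels, so the rank is optimal advice. An eigenbasis of a symmetric matrix also needs $n$ labels, and a single eigenvector needs $\lfloor\log_2n\rfloor+1$. Hertling \cite{H} studied iterated sets of discontinuity points and related their number to the number of exact comparisons in a computation.

The closest work on inequalities is due to Pauly \cite{P}. He showed that bounded systems of linear inequalities of unrestricted size are as discontinuous as finitely many robust divisions. He also classified the choice of a largest among $n$ reals, which is our portfolio problem with $m=1$. Crook and Pauly \cite{CP} treat polynomial inequalities. Their reductions for systems of inequalities do not determine the advice needed at a given size. To our knowledge, its order of growth was not known for any of our four problems.

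We borrow two general devices. Lemma \ref{lem:filt} is an effective form of Hertling's filtration, and Lemma \ref{lem:adv} is a local variant of Ziegler's witnesses of discontinuity. The continuity of polyhedra under constant rank conditions is classical \cite{Hof,DFS}, as is the stratification of Grassmannians by matroids \cite{GGMS}.

\subsection{Our Contributions}

For integers $n,m\ge0$ put
\[
N(n,m):=\sum_{i=1}^{\min(m,n)}(n-i).
\]
Our main theorem states that the slice problem requires exactly $N(n,m)+1$ classes. From this theorem and its method we obtain the following values.
\begin{center}
\begin{tabular}{lll}
\toprule
Problem & Size & Classes\\
\midrule
Log-optimal portfolio & $n$ stocks, $m$ outcomes & $N(n,m)+1$\\
Optimal input distribution & $n\ge3$ inputs, $m\ge2$ outputs & $N(n-1,m-1)+2$\\
Shortest independent vectors & dimension $n$ & $n(n+1)/2$\\
Bounded linear program & $n$ variables, $m>n$ inequalities & $n(m-n)+1$\\
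\bottomrule
\end{tabular}
\end{center}

There are two main new ingredients. The upper bound uses a potential for families of subspaces that can be compared across Grassmannians of different dimensions. The lower bound uses a single constraint many times, once for each dimension of the current polytope. A refinement of this construction gives a lower bound of order $n^{3/2}$ for approximation.

\subsection{Impact of our Results}

\begin{itemize}
\item \emph{The cost of nonnegativity.} For an $n\times n$ matrix, finding a nonzero kernel vector needs $n$ labels, while finding a nonnegative one needs $\binom n2+1$. For large $n$, no invariant with only $O(n)$ values, such as a rank or the size of a support, suffices even for approximation.
\item \emph{Stop criteria.} The Blahut--Arimoto algorithm and Cover's algorithm have computable stop criteria as soon as the amount of advice in the table is available, and not with less.
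\item \emph{Hybrid hardware.} Suppose that a digital machine may call a device that tests real numbers for equality with zero. Our results give the exact number of calls it needs. For channels with $256$ inputs and $256$ outputs there are $32\,387$ classes, so $15$ tests suffice and $14$ do not.
\end{itemize}
These statements concern information only. We make no claim about running time.

\subsection{Outline}

Section \ref{sec:comp} fixes the model. Section \ref{sec:main} states the results for the slice problem, Section \ref{sec:app} states the applications, and Section \ref{sec:future} lists open questions. The proofs are in Sections \ref{sec:p1}--\ref{sec:p3}.

\section{Introduction to Computability with Advice}\label{sec:comp}

\subsection{Computable Numbers and Functions}

A \emph{representation} of a vector $y$ is a computable sequence of rational vectors $r_i$ with $\|r_i-y\|\le2^{-i}$, and $y$ is \emph{computable} if it has one. Parameter spaces consist of computable vectors, while $\Opt(y)$ denotes the closed set of all real optimizers. Machines read and write representations term by term. A function is \emph{(Borel--Turing) computable} on a set if one machine turns every representation of a point of that set into a representation of its value. A compact set is \emph{computable from $y$} if a machine produces, for every $i$, a finite rational set within Hausdorff distance $2^{-i}$ of it.

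We use the standard facts that strict inequalities can be confirmed in finite time and that extrema of computable functions over computable compact sets are computable \cite{W}.

\subsection{Advice}

\begin{definition}
Let $\eps\ge0$. A family of machines \textbf{solves} a problem on $U\subset Y$ \textbf{with error $\eps$} if, for every representation of every $y\in U$, at least one of them outputs a representation of a point $x$ with $\dist(x,\Opt(y))\le\eps$. The least size of such a family for $U=Y$ is denoted by $\adv_\eps$. If no error is mentioned, it is zero.
\end{definition}

Here both the successful machine and its output may depend on the representation. Our lower bounds hold for this liberal notion, and our upper bounds hold for the following strict one.

\begin{definition}
A \textbf{computable filtration of length $k$} consists of sets $Y=Y_0\supset\dots\supset Y_k=\varnothing$ and a function $G$ with $G(y)\in\Opt(y)$, such that each $Y_j$ is the zero set of a computable function on $Y$ and $G$ is computable on each layer $Y_j\setminus Y_{j+1}$. A problem \textbf{requires exactly $k$ classes} if it has such a filtration and $\adv_0=k$.
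\end{definition}

If a problem requires exactly $k$ classes, then $\lceil\log_2k\rceil$ adaptive zero tests are necessary and sufficient to solve it; compare \cite{H}. Indeed, binary search finds the layer. Conversely, fixing the answers to $t$ tests in all possible ways gives $2^t$ ordinary machines that solve the problem.

Banach--Mazur computability, the other notion used in \cite{LBK}, gives no meaningful count. There are only countably many computable sequences, so $Y$ can be split into two classes neither of which contains a computable sequence with infinite range. On such a class every function with computable values is Banach--Mazur computable.

\subsection{Semialgebraic Sets}

We use the following facts \cite{BCR}. Sets that are first-order definable from semialgebraic sets (over $\Q$) are semialgebraic (over $\Q$). First-order sentences about $\R$ with rational coefficients are decidable, by Tarski's theorem. A nonempty semialgebraic set $V$ satisfies
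\begin{equation}\label{eq:frontier}
\dim\overline V=\dim V,\qquad \dim(\overline V\setminus V)<\dim V.
\end{equation}
If a semialgebraic map $f$ on $V$ has fibers of dimension at most $e$, then $\dim f(V)\le\dim V\le\dim f(V)+e$.

We identify subspaces with their orthogonal projections. The set $\Gr(d,n)$ of $d$-dimensional subspaces of $\R^n$ is then compact and semialgebraic, of dimension $d(n-d)$. Nearby subspaces differ by an orthogonal map close to the identity.

\section{Main Results}\label{sec:main}

Let $Y^+_{n,m}$ be the set of rational $m\times n$ matrices $A$ with $P(A)\ne\varnothing$ whose last row is nonnegative. We prove the lower bounds on this subset because it can be embedded into markets and channels.

\begin{theorem}[Main Theorem]\label{thm:main}
For all $n,m\ge1$, the slice problem requires exactly $N(n,m)+1$ classes. More precisely:
\begin{enumerate}
\item[(i)] It has a computable filtration of length $N(n,m)+1$, on each layer of which the whole set $P(A)$ is computable from $A$.
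\item[(ii)] For $n\ge2$, its restriction to matrices without a zero column has such a filtration of length $N(n-1,m-1)+1$.
\item[(iii)] No $N(n,m)$ machines solve it on any neighborhood of $0$ in $Y^+_{n,m}$.
\end{enumerate}
\end{theorem}

The number stops growing at $m=n-1$, where it equals $\binom n2+1$. The proof of (iii) uses smaller and smaller polytopes, so it does not carry over to a fixed error. For that case we have the following bound. Put
\[
R(n):=(s-1)\lfloor s^2/4\rfloor\quad\text{with } s=\lfloor\sqrt n\rfloor,
\]
so that $R(n)=(\frac14-o(1))n^{3/2}$.

\begin{theorem}[Approximation]\label{thm:approx}
For every $n\ge4$ there is $\eps>0$ such that, for all $m>n$, no $R(n)$ machines solve the slice problem with error $\eps$ on any neighborhood of $0$ in $Y^+_{n,m}$.
\end{theorem}

Our lower bounds use only that each output term depends on finitely many input terms. They therefore also hold for machines with an arbitrary fixed oracle.

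\section{Applications}\label{sec:app}

\subsection{Financial Mathematics}

A market with $n$ stocks and $m$ outcomes consists of probabilities $p_1,\dots,p_m>0$ and a matrix $X\in\R^{m\times n}$ of positive returns. A portfolio $b\in\Delta_n$ is log-optimal if it maximizes $\sum_jp_j\log(Xb)_j$.

\begin{theorem}[Log-Optimal Portfolio]\label{thm:port}
Finding a log-optimal portfolio requires exactly $N(n,m)+1$ classes. If $m>n\ge4$, then $\adv_\eps>R(n)$ for some $\eps>0$.
\end{theorem}

The theorem remains true if, as in \cite{LBK}, the returns of each stock are required to be pairwise distinct.

\subsection{Optimal Input Distribution}

A channel is a matrix $W\in\R^{m\times n}$ with columns $W_i\in\Delta_m$. We write $H$ for entropy and $D$ for relative entropy, with natural logarithms. The capacity $C$ is the maximum of $I(p,W)=H(Wp)-\sum_ip_iH(W_i)$ over $p\in\Delta_n$.

\begin{theorem}[Channel Capacity]\label{thm:chan}
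For $n\ge3$ and $m\ge2$, finding a capacity-achieving distribution requires exactly $N(n-1,m-1)+2$ classes. If $m>n\ge5$, then $\adv_\eps>R(n-1)$ for some $\eps>0$.
\end{theorem}

The number is $n$ for binary outputs and $\binom{n-1}2+2$ for every output alphabet with at least $n-1$ letters.

\subsection{Stop Criteria}

Let $G_t(y)$ be the $t$-th iterate of Cover's algorithm \cite{Cov} or of the Blahut--Arimoto algorithm \cite{A,B}, started at the uniform vector, and let $G_\infty(y)$ be the limit. A \emph{stop criterion with $k$ labels} consists of $k$ machines with the following property. For every representation of every $y$, one of them outputs integers $t_1,t_2,\dots$ such that $\|G_t(y)-G_\infty(y)\|_1\le2^{-i}$ for all $i$ and all $t\ge t_i$.

\begin{theorem}[Stop Criteria]\label{thm:stop}
Cover's algorithm has a stop criterion with $k$ labels if and only if $k\ge N(n,m)+1$. For $n\ge3$ and $m\ge2$, the Blahut--Arimoto algorithm has one if and only if $k\ge N(n-1,m-1)+2$.
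\end{theorem}

\subsection{Lattice Problem}

Given an invertible matrix $B\in\R^{n\times n}$, the shortest independent vectors problem asks for $n$ linearly independent vectors of $B\mathbb Z^n$ with the least sum of Euclidean lengths.

\begin{theorem}[SIVP]\label{thm:sivp}
The shortest independent vectors problem requires exactly $n(n+1)/2$ classes.
\end{theorem}

\subsection{Linear Program}

A \emph{bounded linear program} is a triple $(A,b,c)$ with $A\in\R^{m\times n}$ for which $\{x:Ax\le b\}$ is nonempty and bounded. This forces $m>n$. The task is to find a maximizer of $c^Tx$ on this set.

\begin{theorem}[Linear Program]\label{thm:lp}
Solving bounded linear programs requires exactly $n(m-n)+1$ classes.
\end{theorem}

\section{Future Work}\label{sec:future}

\begin{itemize}
\item \emph{Approximation.} For the slice problem with $m>n$, our results place $\sup_{\eps>0}\adv_\eps$ between $R(n)+1$ and $\binom n2+1$. We do not know its order of growth.
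\item \emph{Other problems.} For linear programs with unbounded feasible sets, Theorem \ref{thm:lp} gives only a lower bound. We have not treated the neural network and Wasserstein problems of \cite{LBK}.
\end{itemize}

\section{Proof of Theorem \ref{thm:main}}\label{sec:p1}

\subsection{From Chains to Filtrations}

Let $Z$ be a set of real parameters and $\tau$ a function on $Z$ with finitely many values, whose level sets are semialgebraic over $\Q$. Given values $t_0,\dots,t_l$ with $t_j\ne t_{j+1}$, define
\[
V_l=\{\tau=t_l\},\qquad V_j=\{\tau=t_j\}\cap\overline{V_{j+1}}\quad(0\le j<l).
\]
If $V_0\ne\varnothing$, we call $V_0,\dots,V_l$ a \emph{chain with $l$ steps}. Its members are nonempty and semialgebraic. They are invariant under every linear automorphism that preserves $Z$ and $\tau$.

\begin{lemma}\label{lem:filt}
Suppose that $\Opt$ has nonempty compact convex values on $Z$, that its graph is semialgebraic over $\Q$, and that it is Hausdorff continuous on each level set of $\tau$. If every chain has fewer than $k$ steps, then the computable points of $Z$ have a computable filtration of length $k$, on each layer of which $\Opt(y)$ is computable from $y$.
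\end{lemma}

\begin{proof}
Let $Z_0=Z$, and let $Z_{j+1}$ be the set of points of $Z_j$ at which $\tau|_{Z_j}$ is not locally constant. These sets are closed in $Z$ and semialgebraic over $\Q$. A point $y\in Z$ lies in $Z_{j+1}$ exactly when it lies in the closure of $Z_j\cap\{\tau=t\}$ for some $t\ne\tau(y)$. By induction, $Z_l$ is the union of the first members of the finitely many chains with $l$ steps. Hence $Z_k=\varnothing$.

Within $Z$, the set $Z_j$ is the zero set of $\dist(\cdot,Z_j)$, which we read as $1$ if $Z_j$ is empty. This function is $1$-Lipschitz and, by Tarski's theorem, computable at rational points. So it is computable on the whole ambient space.

Let $y\in Z_j\setminus Z_{j+1}$ have the representation $(r_l)$, and let $i$ be given. Search for an index $l$ and a finite rational set $E$ such that $\Opt(z)$ is within Hausdorff distance $2^{-i}$ of $E$ for all $z\in Z_j$ with $\|z-r_l\|\le2^{-l}$. This condition is decidable. The search ends because $\Opt|_{Z_j}$ is continuous at $y$. The point $G(z)$ of least norm in $\Opt(z)$ is also semialgebraic over $\Q$ and continuous at $y$ along $Z_j$, so the same search computes it.
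\end{proof}

For the slice problem, $Z$ is the set of real matrices with $P(A)\ne\varnothing$. For $S\subset\{1,\dots,n\}$ let $\R^S$ be the corresponding coordinate subspace. For a nonzero subspace $L\subset\R^n$ put
\[
\tau_S(L):=\max\{\dim(L\cap\R^S)-1,\,0\},\qquad \tau(L):=(\tau_S(L))_S,
\]
and let $\tau(A):=\tau(\ker A)$. Note that $\tau(L)$ determines $\dim L$. Moreover, every hyperplane $H$ of $L$ satisfies $\dim(H\cap\R^S)\ge\tau_S(L)$, with equality for a dense set of $H$. In matroid language, $\tau$ records the truncation of the matroid of $L$.

\begin{lemma}\label{lem:cont}
The map $P$ is Hausdorff continuous on each level set of $\tau$ in $Z$.
\end{lemma}

\begin{proof}
Let $A_k\to A$ within a level set. Every cluster point of a sequence $x_k\in P(A_k)$ lies in $P(A)$. This settles the case that $P(A)$ is a single point.

Otherwise, let $S$ be the union of the supports of the points of $P(A)$. Then $\ker A\cap\R^S$ has dimension at least $2$. Hence the spaces $\ker A_k\cap\R^S$ have the same dimension, and they converge to it. A point of $P(A)$ with support $S$ is thus a limit of vectors in $\ker A_k\cap\R^S$. These are eventually positive on $S$, so they lie in $P(A_k)$ after normalization. Points with support $S$ are dense in $P(A)$, and the claim follows.
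\end{proof}

\subsection{A Potential on Grassmannians}

For $d\ge1$ and a nonempty semialgebraic set $\cL\subset\Gr(d,n)$, define
\begin{align*}
T(\cL)&:=\{H\in\Gr(d-1,n): H\subset L\text{ for some }L\in\cL\},\\
\Phi(\cL)&:=\tbinom d2+(d-1)(n-d+1)-\dim T(\cL).
\end{align*}
Thus $\Phi(\cL)$ is $\binom d2$ plus the codimension of $T(\cL)$ in $\Gr(d-1,n)$.

\begin{lemma}\label{lem:pot}
Let $\cL\subset\Gr(d,n)$ and $\cL'\subset\Gr(d',n)$ be such sets, and suppose that every $L\in\cL$ contains a member of $\overline{\cL'}$.
\begin{enumerate}
\item[(a)] We have $\Phi(\cL)-\Phi(\cL')\ge d-d'\ge0$.
\item[(b)] If $\tau$ is constant on $\cL$ and on $\cL'$, with different values, then $\Phi(\cL)>\Phi(\cL')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since nearby subspaces differ by a small rotation, $T(\overline{\cL'})\subset\overline{T(\cL')}$.

(a) Let $H$ be a hyperplane of $L\in\cL$, and let $L'\subset L$ belong to $\overline{\cL'}$. Then $\dim(H\cap L')\ge d'-1$, so $H$ contains some $K\in\overline{T(\cL')}$. The $(d-1)$-dimensional spaces that contain a fixed $K$ form a copy of $\Gr(d-d',n-d'+1)$. Counting the dimension of the set of pairs $(K,H)$ gives
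\[
\dim T(\cL)\le\dim T(\cL')+(d-d')(n-d+1).
\]
Therefore
\[
\Phi(\cL)-\Phi(\cL')\ge\binom d2-\binom{d'}2-(d'-1)(d-d')=\sum_{i=d'}^{d-1}(i-d'+1)\ge d-d'.
\]

(b) By (a) we may assume $d=d'$, so that $\cL\subset\overline{\cL'}$. Each $\tau_S$ is upper semicontinuous. Hence there is a set $S$ for which the value $e$ of $\tau_S$ on $\cL$ exceeds its value on $\cL'$. The set
\[
T^\circ=\{H\in T(\cL'):\dim(H\cap\R^S)<e\}
\]
is dense in $T(\cL')$ and disjoint from $T(\cL)$. So $T(\cL)\subset\overline{T^\circ}\setminus T^\circ$, and \eqref{eq:frontier} gives $\dim T(\cL)<\dim T(\cL')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
Let $V_0,\dots,V_l$ be a chain and put $\cL_j=\{\ker A:A\in V_j\}$. Every $A\in V_j$ is a limit of matrices in $V_{j+1}$, and a subsequence of their kernels converges to a subspace of $\ker A$. By Lemma \ref{lem:pot}(b), the integers $\Phi(\cL_j)$ decrease strictly.

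All kernels have dimension at least $d_*=\max(n-m,1)$, so $\Phi(\cL_l)\ge\binom{d_*}2$. Lemma \ref{lem:pot}(a) gives $\Phi(\cL_0)\le\Phi(\{\R^n\})=\binom n2$. Hence
\[
l\le\binom n2-\binom{d_*}2=N(n,m),
\]
and (i) follows from Lemmas \ref{lem:filt} and \ref{lem:cont}.

For (ii), remove from $Z$ all matrices with a zero column and take a chain in the remaining set. Pick $A\in V_0$. Its row space contains a vector $a$ without zero entries. Positive scaling of columns preserves $Z$ and $\tau$, so $AE\in V_0$ for every positive diagonal matrix $E$. Each hyperplane in
\[
\mathcal H=\{(Ea)^\perp: E\text{ positive diagonal}\}
\]
therefore contains a member of $\cL_0$, namely $\ker(AE)$. The set $\mathcal H$ is open in $\Gr(n-1,n)$, so $T(\mathcal H)$ is open in $\Gr(n-2,n)$. Lemma \ref{lem:pot}(a) now gives $\Phi(\cL_0)\le\Phi(\mathcal H)=\binom{n-1}2$. Hence $l\le N(n,m)-(n-1)=N(n-1,m-1)$.
\end{proof}

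\subsection{The Lower Bound}

For any problem, let $h_\eps(y)\ge1$ be the least number of machines that solve it with error $\eps$ on some neighborhood of $y$ in $Y$.

\begin{lemma}\label{lem:adv}
Suppose that $\Opt$ has a closed graph over $Y$, and let $y\in Y$.
\begin{enumerate}
\item[(a)] If $y$ is a limit of points $y'$ with $h_\eps(y')\ge k$, then $h_\eps(y)\ge k$.
\item[(b)] Suppose that for every $x$ with $\dist(x,\Opt(y))\le\eps$ there is $\delta>\eps$ such that $y$ is a limit of points $y'$ with $h_\eps(y')\ge k$ and $\dist(x,\Opt(y'))>\delta$. Then $h_\eps(y)\ge k+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), suppose that $k$ machines suffice on an open set $U\ni y$. Choose a representation with $\|r_i-y\|<2^{-i}$ for all $i$. On it, some machine $\mathcal{TM}$ outputs a point $x$ with $\dist(x,\Opt(y))\le\eps$. Take $\delta$ for this $x$. After reading finitely many terms $r_1,\dots,r_l$, the machine has committed itself to an output within $\delta-\eps$ of $x$.

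The set $U'=\{z\in U:\|r_i-z\|<2^{-i}\text{ for }i\le l\}$ is an open neighborhood of $y$, so it contains a point $y'$ as in the hypothesis. The graph is closed and the closed $\delta$-ball around $x$ is compact. Hence $\dist(x,\Opt(z))>\delta$ for all $z$ in a neighborhood $U''\subset U'$ of $y'$.

Given any representation of $z\in U''$, overwrite its first $l$ terms by $r_1,\dots,r_l$. The result still represents $z$, and $\mathcal{TM}$ fails on it. With this preprocessing, the other $k-1$ machines solve the problem with error $\eps$ on $U''$. This contradicts $h_\eps(y')\ge k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
We work in $Y^+_{n,m}$, where $P$ has a closed graph. Let $1\le i\le\min(m,n)$. We say that a matrix $A$ with rows $a_1,\dots,a_m$ has \emph{type $(i,e)$} if
\begin{itemize}
\item the polytope $Q=\{x\in\Delta_n:a_1x=\dots=a_{i-1}x=0\}$ has dimension $n-i$,
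\item $a_i\ge0$ and all later rows vanish, and
\item the face $P(A)$ of $Q$ has dimension $e$.
\end{itemize}
We claim that then
\[
h_0(A)\ge1+e+N(n-i,m-i).
\]
The zero matrix has type $(1,n-1)$, so the claim implies (iii). We use downward induction on $i$ and, for fixed $i$, upward induction on $e$.

Let $e\ge1$ and $x\in P(A)$. Some facet $F$ of $P(A)$ misses $x$. Let $g$ be the indicator vector of the coordinates that vanish on $F$. For every rational $t>0$, replacing $a_i$ by $a_i+tg$ gives a matrix of type $(i,e-1)$ whose polytope is $F$. The distance from $x$ to $F$ does not depend on $t$, so Lemma \ref{lem:adv}(b) proves the claim.

Let $e=0$. If $i=\min(m,n)$, the claim only says that $h_0(A)\ge1$. Otherwise $\dim Q\ge1$, and $a_i$ attains its minimum $0$ on $Q$ at a single vertex. For small rational $t>0$, the section $\{x\in Q:a_ix=t\}$ has dimension $n-i-1$. So replacing $a_i$ by $a_i-t\one^T$ gives a matrix of type $(i+1,n-i-1)$. By Lemma \ref{lem:adv}(a),
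\[
h_0(A)\ge1+(n-i-1)+N(n-i-1,m-i-1)=1+N(n-i,m-i).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:approx}}\label{sec:p2}

We again alternate between passing to faces and reopening them. This time the polytope keeps $s=\lfloor\sqrt n\rfloor$ well separated clusters of vertices, so that every step is visible at a fixed scale.

\begin{proof}
Let $1\le\ell\le s$. Call $A\in Y^+_{n,m}$ an \emph{$(\ell,\eta,\Lambda)$-configuration} if the following hold.
\begin{itemize}
\item More than $s\ell$ rows of $A$ vanish, including the last one.
\item $P(A)$ is a simplex with $s\ell$ vertices and barycentric coordinates $z_{ij}$, where $1\le i\le s$ and $1\le j\le\ell$.
\item There are $\Lambda$-Lipschitz functions $\pi_1,\dots,\pi_s$ on $\R^n$ with $|\pi_i-\sum_jz_{ij}|\le\eta$ on $P(A)$.
\end{itemize}
The vertices are rational and linearly independent, so we may regard the $z_{ij}$ as rational linear forms on $\R^n$. We claim that there are numbers $\eta_\ell>0$, depending only on $s$ and $\ell$, such that every $(\ell,\eta_\ell,\Lambda)$-configuration satisfies
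\begin{equation}\label{eq:claim}
h_\eps(A)>(s-1)\lfloor\ell^2/4\rfloor\qquad\text{for }0<\eps\le\eta_\ell/\Lambda.
\end{equation}

This implies the theorem. Let the first row of $A$ be $t$ times the indicator vector of the coordinates beyond $s^2$, with $t>0$ rational, and let all other rows vanish. Then $A$ is an $(s,0,\sqrt s)$-configuration, and we let $t\to0$ in Lemma \ref{lem:adv}(a).

For $\ell=1$ the claim is trivial, and we put $\eta_0=\eta_1=1$. Let $\ell\ge2$. Choose positive rationals $\theta_1,\dots,\theta_\ell$ with sum $1$ and $\sum_{l>j}\theta_l\le\theta_j/(4s)$ for all $j$. Put
\[
\eta_\ell=\theta_\ell\min\{1/(12s),\ \eta_{\ell-2}/2\}.
\]
The next three steps use $\ell+s\le2s$ zero rows, never the last one. Each occurrence of $t$ denotes a new, arbitrarily small positive rational.

\emph{Step 1: forming a product.} Fill $\ell-1$ zero rows with the forms $t(\sum_iz_{ij}-\theta_j\one^T)$ for $j<\ell$. The polytope becomes a product of $\ell$ simplices, whose $j$-th factor is given by $z_{ij}\ge0$ and $\sum_iz_{ij}=\theta_j$. By Lemma \ref{lem:adv}(a), it suffices to prove \eqref{eq:claim} for these matrices.

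\emph{Step 2: deleting coordinates.} Reserve $s+1$ further zero rows. To \emph{delete} $z_{ij}$ means to add $tz_{ij}$ to a reserved row, which imposes $z_{ij}=0$. We delete $s-1$ coordinates of the first factor, then $s-1$ of the second, and so on up to factor $\ell-1$. These are $(s-1)(\ell-1)\ge s(\ell-2)$ deletions. Following a fixed schedule, each of the first $s$ reserved rows receives $\ell-2$ of them, and the remaining reserved row receives the rest.

Suppose that factor $j$ is being processed and that $x$ is within $\eps$ of a point $x'$ of the current polytope. Choose $i$ with $z_{ij}(x')\ge\theta_j/s$ and delete $z_{ij}$. Every point $x''$ of the new polytope agrees with $x'$ in the factors before $j$, since these are already single points. Hence
\[
\pi_i(x')-\pi_i(x'')\ge\frac{\theta_j}s-\frac{\theta_j}{4s}-2\eta_\ell\ge7\eta_\ell\ge7\Lambda\eps .
\]
So $x$ has distance at least $6\eps$ from the new polytope. By Lemma \ref{lem:adv}(b) and backward induction, each deletion contributes $1$ to the lower bound. Since $\lfloor\ell^2/4\rfloor-\lfloor(\ell-2)^2/4\rfloor=\ell-1$, it remains to prove
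\[
h_\eps>(s-1)\lfloor(\ell-2)^2/4\rfloor
\]
at every matrix that can arise after the last deletion. This is trivial for $\ell=2$, so let $\ell\ge3$.

\emph{Step 3: reopening.} For $i\le s$, the $i$-th reserved row $g_i$ is a sum of positive multiples of $\ell-2$ deleted coordinates. Replace it by $g_i-tz_{i\ell}$, with the same $t$ for all $i$. On the new polytope we have $z_{i\ell}=g_i/t$, and hence $\sum_ig_i=t\theta_\ell$. All deleted coordinates are therefore $O(t)$. In each factor $j<\ell$, the undeleted coordinate is determined by the deleted ones and equals $\theta_j-O(t)>0$.

For small $t$, the new polytope is consequently a simplex. Its barycentric coordinates are the $s(\ell-2)$ summands of $g_1,\dots,g_s$, divided by $t\theta_\ell$. Those that come from $g_i$ add up to $z_{i\ell}/\theta_\ell$. Let $\beta_i$ be the sum of the $\theta_j$ with $j<\ell$ for which $z_{ij}$ was not deleted. On the new polytope,
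\[
\Bigl|\frac{\pi_i-\beta_i}{\theta_\ell}-\frac{z_{i\ell}}{\theta_\ell}\Bigr|\le\frac{\eta_\ell}{\theta_\ell}+O(t)\le\eta_{\ell-2}.
\]
We have obtained an $(\ell-2,\eta_{\ell-2},\Lambda/\theta_\ell)$-configuration. Since $\eps\le\eta_{\ell-2}\theta_\ell/\Lambda$, the induction hypothesis and Lemma \ref{lem:adv}(a) finish the proof.
\end{proof}

\section{Proofs of Applications}\label{sec:p3}

We need a standard consequence of uniqueness.

\begin{lemma}\label{lem:unique}
Let $F(x,y)$ and $g(x,y)$ be computable continuous functions of $x\in\Delta_n$ and $y$. If, for each $y$, the vector $g(x,y)$ is the same at all maximizers $x$ of $F(\cdot,y)$, then this vector is computable from $y$.
\end{lemma}

\begin{proof}
The maximum $\varphi(y)$ is computable. The vector is at distance less than $2^{-i}$ from a rational vector $r$ exactly when
\[
\min_{x\in\Delta_n}\max\{\varphi(y)-F(x,y),\ 2^{-i}-\|g(x,y)-r\|\}>0.
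\]
We search for an $r$ for which this inequality is confirmed.
\end{proof}

\subsection{Financial Mathematics}

\begin{proof}[Proof of Theorem \ref{thm:port}]
By strict concavity, the vector $w=Xb$ is the same for all optimal $b$. It is computable by Lemma \ref{lem:unique}, and $\Opt=P(X-w\one^T)$. Pulling back the filtration of Theorem \ref{thm:main}(i) gives the upper bound.

For the lower bounds, let $M$ be the invertible $m\times m$ matrix with columns $e_1-e_m,\dots,e_{m-1}-e_m,-e_m$. Given a small $A\in Y^+_{n,m}$, take $p_j=1/m$ and $X_{ji}=j\,(1+(MA)_{ji})$. These returns are positive and, for each stock, pairwise distinct. Up to an additive constant and a positive factor, the objective is
\[
\sum_j\log\bigl(1+(MAb)_j\bigr)\le\one^TMAb=-(Ab)_m\le0.
\]
Equality holds throughout exactly when $Ab=0$. Thus $\Opt=P(A)$, and Theorems \ref{thm:main}(iii) and \ref{thm:approx} apply.
\end{proof}

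\subsection{Optimal Input Distribution}

\begin{proof}[Proof of Theorem \ref{thm:chan}]
Put $k=N(n-1,m-1)+1$.

\emph{Upper bound.} Since $H$ is strictly concave, $q=Wp$ is the same for all optimal $p$. Both $q$ and $C$ are computable from $W$. Let $A(W)$ consist of the first $m-1$ rows of $W-q\one^T$ and the row $(H(W_i)-H(q)+C)_i$. Then $\Opt(W)=P(A(W))$.

If column $i$ of $A(W)$ vanishes, then $W_i=q$ and hence $C=0$. So Theorem \ref{thm:main}(ii) applies whenever $C>0$. With the sets $Z_0,\dots,Z_k$ from Lemma \ref{lem:filt}, let $Y_j$ be the zero set of $C\cdot\dist(A(W),Z_j)$ for $j\le k$, and let $Y_{k+1}=\varnothing$. The last layer is $\{C=0\}$, where $\Opt=\Delta_n$. This is a computable filtration of length $k+1$.

\emph{Lower bound.} Now let $q$ be the uniform distribution on the outputs. Extend $u=e_1-e_2$ to a rational basis $u,u_1,\dots,u_{m-2}$ of $\one^\perp$. Fix a rational $0<t<1/m$ and put
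\[
C_t=D(q+tu\|q)=D(q-tu\|q)>0.
\]
For small $A\in Y^+_{n-1,m-1}$, define a channel by
\[
W_i=q+\lambda_i\Bigl(tu+\sum_{l=1}^{m-2}A_{li}u_l\Bigr)\quad(i<n),\qquad W_n=q-tu,
\]
where $\lambda_i>0$ is determined by $D(W_i\|q)=C_t-A_{m-1,i}$. Relative entropy increases strictly along rays from $q$. Hence $\lambda_i$ exists for small $A$, is computable from $A$, and tends to $1$ as $A\to0$.

For every $p\in\Delta_n$ we have
\[
I(p,W)=\sum_ip_iD(W_i\|q)-D(Wp\|q)\le C_t.
\]
Equality holds exactly when $Wp=q$ and $p_iA_{m-1,i}=0$ for all $i<n$. Expanding $Wp-q$ in the chosen basis shows that this is equivalent to
\begin{equation}\label{eq:decode}
p_n>0\quad\text{and}\quad(\lambda_ip_i/p_n)_{i<n}\in P(A).
\end{equation}
Such a $p$ exists because $P(A)\ne\varnothing$. So \eqref{eq:decode} describes $\Opt(W)$, and it turns any optimal input computably into a point of $P(A)$. Let $W^t$ be the channel obtained from $A=0$. Theorem \ref{thm:main}(iii) gives $h_0(W^t)\ge k$. Moreover, every optimal input of $W^t$ has $p_n=1/2$.

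As $t\to0$, the channels $W^t$ and all their column permutations tend to $W^0=q\one^T$. Since $n\ge3$, any $p\in\Delta_n$ has a coordinate $p_i\ne1/2$. After exchanging columns $i$ and $n$ of $W^t$, all optimal inputs are at distance at least $|p_i-1/2|$ from $p$. The graph of $\Opt$ is closed because $I$ and $C$ are continuous. Lemma \ref{lem:adv}(b) therefore gives $h_0(W^0)\ge k+1$.

Finally, fix $t$. For small $A$, all optimal inputs have $p_n\ge1/3$, so the map in \eqref{eq:decode} is Lipschitz within distance $1/6$ of $\Opt(W)$, uniformly in $A$. The bound on $\adv_\eps$ now follows from Theorem \ref{thm:approx}.
\end{proof}

\subsection{Stop Criteria}

\begin{proof}[Proof of Theorem \ref{thm:stop}]
The two algorithms use the updates
\[
b_i\mapsto b_i\sum_j\frac{p_jX_{ji}}{(Xb)_j},\qquad\qquad p_i\mapsto\frac{p_i\exp D(W_i\|Wp)}{\sum_lp_l\exp D(W_l\|Wp)}.
\]
Their iterates are strictly positive and computable from $y$ and $t$. Zero entries of $W$ cause no difficulty, since $p_iW_{li}\le(Wp)_l\le1$. A stop criterion thus computes the optimizer $G_\infty(y)$, and necessity follows from Theorems \ref{thm:port} and \ref{thm:chan}.

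For sufficiency, we use the classical fact that $G_t(y)$ converges to an optimizer and that $D(x\|G_t(y))$ is nonincreasing in $t$ for every $x\in\Opt(y)$ \cite{A,CT}. On each layer of the filtrations above, the set $\Opt(y)$ is computable from $y$. Hence so is
\[
d_t=\min_{x\in\Opt(y)}D(x\|G_t(y)),
\]
and $d_t\le D(G_\infty(y)\|G_t(y))\to0$. Search for $t_i$ with $d_{t_i}<4^{-i}/8$. By monotonicity and Pinsker's inequality, all iterates from $t_i$ on lie within $\ell^1$-distance $2^{-i-1}$ of one fixed optimizer. They are therefore within $2^{-i}$ of their limit.
\end{proof}

\subsection{Lattice Problem}

\begin{proof}[Proof of Theorem \ref{thm:sivp}]
Put $\nu=n(n+1)/2$. The feasible solutions are the matrices $BU$ with $U$ integral and nonsingular. Their sorted column lengths dominate the successive minima of the lattice, and equality is attained. So we may instead minimize the sum of squared lengths, which is $\langle B^TB,UU^T\rangle$. Only finitely many $U$ have a value below a given bound, and their entries can be bounded computably and locally uniformly in $B$. In particular, $\Opt$ has a closed graph.

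Let $\Pi(B)$ be the convex hull of the matrices $UU^T$ with $U$ optimal. It lies in an affine hyperplane of the $\nu$-dimensional space of symmetric matrices, so $0\le\dim\Pi(B)\le\nu-1$.

\emph{Upper bound.} The matrices $UU^T$ affinely span all symmetric matrices, because no nonzero polynomial vanishes on all nonsingular integer matrices. For $0\le j\le\nu$, let $\mu_j(B)$ be the minimum of $\max_i\langle B^TB,U_iU_i^T\rangle$ over all $U_0,\dots,U_j$ for which the $U_iU_i^T$ are affinely independent. These functions are computable, and $Y_j=\{B:\dim\Pi(B)\ge j\}$ is the zero set of $\mu_j-\mu_0$.

On $Y_j\setminus Y_{j+1}$ we have $\mu_{j+1}>\mu_0$. If $U$ is not optimal, then $UU^T$ lies outside the affine hull of $\Pi(B)$, so its value is at least $\mu_{j+1}$. Optimality is thus decidable on this layer. We output $BU$ for the first optimal $U$ in a fixed enumeration.

\emph{Lower bound.} We show $h_0(B)\ge1+\dim\Pi(B)$ by induction on the dimension. Let it be positive and let $U$ be optimal. Choose a facet $F$ of $\Pi(B)$ that misses $UU^T$, and a rational symmetric matrix $E$ such that $\langle E,\cdot\rangle$ is minimized over $\Pi(B)$ exactly on $F$. The bases
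\[
B_t=(I+tB^{-T}EB^{-1})^{1/2}B
\]
tend to $B$ as $t\to0$ and have Gram matrix $B^TB+tE$. For small rational $t>0$, the optimal $U'$ for $B_t$ are those optimal for $B$ that satisfy $U'U'^T\in F$. Hence $\Pi(B_t)=F$. These finitely many $U'$ differ from $U$, so $\Opt(B_t)$ stays a fixed distance away from $BU$. Lemma \ref{lem:adv}(b) completes the induction.

It remains to find $B$ with $\dim\Pi(B)=\nu-1$. We use the classical perfection of the root lattice $A_n$. Its shortest vectors are $\pm(e_i-e_j)$ for $0\le i<j\le n$, and $n$ of them are independent exactly when they form a spanning tree of the complete graph. The $\nu$ matrices $(e_i-e_j)(e_i-e_j)^T$ are linearly independent, as their off-diagonal entries show. So for a computable basis $B$ of an isometric copy of $A_n$ in $\R^n$, the polytope $\Pi(B)$ is affinely isomorphic to the convex hull of the incidence vectors of spanning trees. Any two edges lie on a common cycle, so some two spanning trees differ exactly by exchanging them. The dimension is therefore $\nu-1$.
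\end{proof}

\subsection{Linear Program}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
Let $Z$ be the set of all real bounded linear programs. Let $B$ be the matrix $A$ with the row $-c^T$ appended, and let $\tau(A,b,c)$ list the ranks of all sets of rows of $B$. For the upper bound we check the hypotheses of Lemma \ref{lem:filt}.

\emph{Continuity.} We first recall a version of Hoffman's argument \cite{Hof}. Let $M_k\to M$ and $v_k\to v$. Suppose that the same sets of rows are independent in all these matrices and that the polyhedra $Q_k=\{x:M_kx\le v_k\}$ are nonempty. We claim that every $x$ with $Mx\le v$ is the limit of its projections $x_k$ onto $Q_k$.

Indeed, $x-x_k=M_k^T\lambda_k$ for some $\lambda_k\ge0$ supported on independent rows that are active at $x_k$. Hence
\[
\|x-x_k\|^2=\lambda_k^T(M_kx-v_k)\le\|\lambda_k\|\,\|(M_kx-v_k)_+\|.
\]
These rows remain independent in the limit, so $\|\lambda_k\|=O(\|x-x_k\|)$. Since $(M_kx-v_k)_+\to0$, we get $x_k\to x$.

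Now take a convergent sequence within a level set of $\tau$. The feasible sets are uniformly bounded, since otherwise the limit program would have a recession direction. Cluster points of feasible points are feasible, so by the claim the feasible sets converge. The optimal values $\varphi$ therefore converge too. Applying the same reasoning to $\Opt=\{x:Bx\le(b,-\varphi)\}$ shows that the optimal sets converge.

\emph{Chains.} Boundedness implies that $A$ has rank $n$. The column space of $B$ is thus a point of $\Gr(n,m+1)$ that depends continuously on the program and determines $\tau$. A chain $V_0,\dots,V_l$ has images $\cL_j\subset\overline{\cL_{j+1}}\setminus\cL_{j+1}$ in this Grassmannian. By \eqref{eq:frontier},
\[
l\le n(m+1-n)-\dim\cL_0.
\]
Pick a program in $V_0$ and $n$ independent rows of $A$. Let $E$ be the matrix that expresses the other rows of $B$ in terms of these rows. The entries of $E$ are local coordinates on the Grassmannian.

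No column of $E$ vanishes. Otherwise some vector $u$ would be orthogonal to all rows of $A$ but one, and $u$ or $-u$ would be a recession direction. Multiplying the chosen $n$ inequalities by positive numbers preserves $V_0$ and scales the columns of $E$ independently. Hence $\dim\cL_0\ge n$, and $l\le n(m-n)$.

\emph{Lower bound.} Use $n+1$ inequalities to describe a fixed rational $n$-simplex $\Sigma$, and put $r=m-n$. As parameters take the tuples $(f_1,\dots,f_r)$ of rational affine functions for which $f_r$ has minimum $0$ on the nonempty set $\{x\in\Sigma:f_1(x),\dots,f_{r-1}(x)\le0\}$. Minimizing $f_r$ on this set is a bounded linear program with $m$ inequalities. Its optimal set $\{x\in\Sigma:f_1(x),\dots,f_r(x)\le0\}$ has a closed graph in these parameters.

Suppose that $Q=\{x\in\Sigma:f_1(x),\dots,f_{i-1}(x)\le0\}$ has dimension $n$, that $f_i$ attains its minimum $0$ on $Q$ along a face of dimension $e$, and that all later functions vanish. This face is the optimal set. We claim that
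\[
h_0\ge1+e+n(r-i),
\]
and argue by the same induction as for Theorem \ref{thm:main}(iii).

If $e\ge1$ and $x$ is optimal, choose a facet $F$ of the optimal face that misses $x$. Let $g$ be a rational affine function that is nonnegative on $Q$ and vanishes there exactly on $F$. Replace $f_i$ by $f_i+tg$ and apply Lemma \ref{lem:adv}(b).

If $e=0$ and $i=r$, there is nothing to prove. If $e=0$ and $i<r$, replace $f_i$ by $f_i-t$. The set $\{x\in Q:f_i(x)\le t\}$ has dimension $n$, so the induction hypothesis for $(i+1,n)$ and Lemma \ref{lem:adv}(a) give the claim.

For the zero tuple we have $i=1$ and $e=n$. This yields $h_0\ge1+n(m-n)$.
\end{proof}

\end{document}
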